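# Inertial KM-type algorithm for split monotone variational inclusion and hierarchical fixed point problems under two-sided growth of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial Krasnoselski-Mann (KM) type method for a common solution of a split monotone variational inclusion problem and a hierarchical fixed point problem for finitely many strictly pseudocontractive non-self mappings. No condition is imposed on the iterates. If a common solution exists, the method converges strongly to the one nearest to a prescribed point, provided that the numbers of inner steps exceed thresholds depending on the data. Our main result is that $m$ inner steps at the $m$-th iteration suffice under a Harnack-type inequality, which compares two values of the fixed point residual. For one mapping $\mathcal A$ on the whole space, this inequality holds whenever $\|x-\mathcal Ax\|$ is comparable to a nondecreasing function of the distance to the fixed point set. The function may be unknown and arbitrarily flat, and the set may have empty interior. The same parameters also cover Hölder error bounds and a Fitzpatrick-gap condition. An example shows that no scheme whose iterates depend continuously on $\mathcal A$ solves all these problems.

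*2020 Mathematics Subject Classification.* 47H05; 47H09; 47J20; 47J25.

*Keywords.* Hierarchical fixed point problem, split monotone variational inclusion, strictly pseudocontractive mapping, normalized step, strong convergence.

## 1. Introduction

Throughout, $\Xi_1$ and $\Xi_2$ are real Hilbert spaces and $\mathcal C\subset\Xi_1$ is nonempty, closed and convex. A mapping $\mathcal A:\mathcal C\to\Xi_1$ is *$l$-strictly pseudocontractive*, where $0\le l<1$, if
$$\|\mathcal Ax-\mathcal Ay\|^2\le\|x-y\|^2+l\|(I-\mathcal A)x-(I-\mathcal A)y\|^2\qquad\forall x,y\in\mathcal C.$$
Its fixed point set is written $\mathrm F(\mathcal A)$.

Take such mappings $\mathcal A_1,\dots,\mathcal A_N$, put $K=\bigcap_i\mathrm F(\mathcal A_i)$, and let $\mathcal S:\Xi_1\to\Xi_1$. The *hierarchical fixed point problem* (HFPP), which goes back to Moudafi and Maingé [20], asks for $q\in K$ with
$$\langle q-\mathcal Sq,\,p-q\rangle\ge0\qquad\forall p\in K.\tag{1.1}$$
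Moudafi's *split monotone variational inclusion problem* (SMVIP) [19] asks for $q\in\Xi_1$ with
$$0\in h_1q+M_1q,\qquad 0\in h_2\mathcal Bq+M_2\mathcal Bq.\tag{1.2}$$
Here $M_j$ is maximal monotone on $\Xi_j$, $h_j:\Xi_j\to\Xi_j$, and $\mathcal B:\Xi_1\to\Xi_2$ is bounded and linear. We denote the solution sets of (1.1) and (1.2) by $\Phi$ and $\Omega$, and put $\mathcal J=\Omega\cap\Phi$.

Moudafi [18] applied a KM iteration to the HFPP. It was combined with split problems in [15] and with inertia in [10]. Khairoowala, Husain and Furkan [16] considered the scheme
$$\begin{aligned}w_m&=x_m+\vartheta_m(x_m-x_{m-1}),\\ y_m&=(1-\alpha_m)w_m+\alpha_m\big(\tau_m\mathcal Sw_m+(1-\tau_m)\mathcal A_N^m\cdots\mathcal A_1^mw_m\big),\\ x_{m+1}&=U\big(y_m+\gamma_1\mathcal B^*(W-I)\mathcal By_m\big),\end{aligned}\tag{1.3}$$
where $\mathcal A_i^m$ is an averaged mapping built from $\mathcal A_i$, and $U,W$ are the forward-backward mappings of (1.2). For nonexpansive $\mathcal S$ and inverse strongly monotone $h_j$, their Theorem 3.1 asserts weak convergence to a point of $\mathcal J$ if
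$$\sum_m\vartheta_m\|x_m-x_{m-1}\|<\infty,\qquad\sum_m\tau_m<\infty,\qquad\frac{\|y_m-w_m\|}{\alpha_m\tau_m}\to0.\tag{1.4}$$

Two of these conditions concern the unknown iterates, and the last is restrictive. For example, take $\mathcal C=\Xi_1$, $\mathcal A_i=U=W=I$, $\mathcal S=0$ and $\vartheta_m=0$. Then $x_{m+1}=(1-\alpha_m\tau_m)x_m$, and (1.4) holds only if $x_1$ is already the solution.

Known hypotheses on the data are mainly of two kinds. If $I-\mathcal S$ is strongly monotone, hybrid steepest descent applies [24]. Otherwise one bounds the lower-level residual from below, by an error bound or by a condition of Attouch-Czarnecki type [2], and matches the parameters to that bound; see [7, 11, 12]. For a merely monotone upper level, Boţ, Chenchene, Csetnek and Hulett [6] recently obtained weak convergence of weighted averages under a Fitzpatrick-gap summability condition. These four recent papers allow more general lower-level operators than we do, and they give rates for residuals or gaps. Once the parameters are fixed, however, conditions of this kind limit how flat the residual may be.

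We show that such a limit is unnecessary when the residual is comparably flat in all directions. The model hypothesis, for one mapping on $\Xi_1$, is
$$a\,\phi\big(d(x,\mathrm F(\mathcal A))\big)\le\|x-\mathcal Ax\|\le\phi\big(d(x,\mathrm F(\mathcal A))\big),\tag{1.5}$$
where $a>0$ and $\phi$ is *any* nondecreasing function. We modify (1.3) so that one explicit choice of parameters gives strong convergence of the iterates for all $a$ and $\phi$. None of the conditions (1.4) is assumed. The mappings $I-\mathcal S$, $h_1$ and $h_2$ need only be monotone and Lipschitz, and $\|\mathcal B\|$ is not used. The price is an inner loop of $m$ steps at the $m$-th iteration.

Several ingredients are classical: Halpern's anchor [14], Tseng's correction [23], Bruck's averaging [8], and the treatment of inertia by positive parts [1]. Normalized subgradient steps, due to Shor, are known to adapt to the growth of a convex function near a minimizer [21, Section 3.2], [13]. Related steps reach a fixed point set with nonempty interior in finitely many iterations [4]. Lemmas 2.7 and 2.8 turn this adaptivity into a distance estimate for nonexpansive mappings, where there is no objective function.

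## 2. Preliminaries

We use the following standard facts [3]. Fixed point sets of nonexpansive mappings on $\Xi_1$ are closed and convex. A continuous monotone mapping $V$ on the whole space is maximal monotone, and so is its sum with a maximal monotone operator. Maximal monotone graphs are sequentially weakly-strongly closed. By Minty's lemma, a point $x$ of a closed convex set $Z$ satisfies $\langle Vx,y-x\rangle\ge0$ for all $y\in Z$ if and only if $\langle Vy,x-y\rangle\le0$ for all $y\in Z$. We write $[t]_+=\max\{t,0\}$.

**Lemma 2.1.** *Let $\mathcal A_i$ be $l_i$-strictly pseudocontractive, let $\xi_i\in[l_i,1)$, and assume $K\ne\emptyset$. Then*
$$T_i=\big(\xi_iI+(1-\xi_i)\mathcal A_i\big)P_{\mathcal C}\quad(1\le i\le N),\qquad T_0=\frac1N\sum_{i=1}^NT_i\tag{2.1}$$
*are nonexpansive on $\Xi_1$, with $\mathrm F(T_i)=\mathrm F(\mathcal A_i)$ for $i\geq1$ and $\mathrm F(T_0)=K$.*

*Proof.* The mapping $\xi_iI+(1-\xi_i)\mathcal A_i$ is nonexpansive on $\mathcal C$ [25]. Let $p\in K$ and $i\ge1$. If $T_ix=x$, then
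$$\|x-p\|^2\le\|P_{\mathcal C}x-p\|^2\le\|x-p\|^2-\|x-P_{\mathcal C}x\|^2.$$
Hence $x\in\mathcal C$ and $\mathcal A_ix=x$. The converse is clear. The assertion on $T_0$ follows by summing $2\langle x-T_ix,x-p\rangle\ge\|x-T_ix\|^2$ over $i$. □

Let $h_1,h_2$ be monotone and $L$-Lipschitz, and let $\lambda>0$ satisfy $\lambda L<1$. Put
$$\begin{gathered}U_j=(I+\lambda M_j)^{-1}(I-\lambda h_j),\qquad \mathcal R_jx=x-U_jx-\lambda(h_jx-h_jU_jx),\\ \mathcal R=\mathcal R_1+\mathcal B^*\mathcal R_2\mathcal B,\qquad Q(x)=\|\mathcal R_1x\|^2+\|\mathcal R_2\mathcal Bx\|^2.\end{gathered}\tag{2.2}$$
Then $\mathcal R$ is Lipschitz and $\|\mathcal Rx\|^2\le(1+\|\mathcal B\|^2)Q(x)$.

**Lemma 2.2.** *For $p\in\Omega$ and $x\in\Xi_1$ we have $\langle\mathcal Rx,x-p\rangle\ge\frac12Q(x)$. If $x_n\rightharpoonup x$ and $Q(x_n)\to0$, then $x\in\Omega$.*

*Proof.* We have $\mathcal R_jx\in\lambda(M_j+h_j)U_jx$. Write $\mathcal R_jx=e-e'$, where $e=x-U_jx$ and $\|e'\|\le\lambda L\|e\|$. If $p_j$ is a zero of $M_j+h_j$, monotonicity gives
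$$\langle\mathcal R_jx,x-p_j\rangle\ge\langle e-e',e\rangle\ge\tfrac12\|e-e'\|^2.$$
Apply this at $(x,p)$ and $(\mathcal Bx,\mathcal Bp)$ and add. The second assertion follows from $(1-\lambda L)\|e\|\le\|\mathcal R_jx\|$ and the weak-strong closedness of the graph of $M_j+h_j$. □

The next lemma is a form of the Brøndsted-Rockafellar property of monotone operators; compare [9].

**Lemma 2.3.** *Let $G:\Xi_1\to\Xi_1$ be continuous and monotone, let $Gq=0$, and let $a_1,a_2>0$. Suppose that $\langle Gw,x'-w\rangle\le a_1a_2$ whenever $\|w-q\|\le\|x'-q\|$. Then some such $w$ satisfies $\|Gw\|\le a_1$ and $\|x'-w\|\le a_2$.*

*Proof.* Take $w=(I+\frac{a_2}{a_1}G)^{-1}x'$. Then $\|w-q\|\le\|x'-q\|$ and $x'-w=\frac{a_2}{a_1}Gw$. Thus $\frac{a_2}{a_1}\|Gw\|^2\le a_1a_2$. □

**Lemma 2.4.** *Let $\alpha_m,\sigma_m>0$ satisfy $\sigma_m\to0$, $\alpha_m/\sigma_m\to0$ and $\sum\alpha_m\sigma_m=\infty$. Let $g_m:\Xi_1\to\Xi_1$ satisfy $\|g_m(x)\|\le L_0(1+\|x\|)$. Suppose that for each $\eta>0$ there are points $p_m\to q$ with $\sum\|p_{m+1}-p_m\|<\infty$ such that, for all large $m$,*
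$$2\langle g_m(x),x-p_m\rangle\ge\sigma_m\big(\|x-p_m\|^2-\eta\big)\qquad\forall x\in\Xi_1.\tag{2.3}$$
*If $0\le\vartheta_m\le\vartheta<1$, $w_m=x_m+\vartheta_m(x_m-x_{m-1})$ and $x_{m+1}=w_m-\alpha_mg_m(w_m)$, then $x_m\to q$.*

*Proof.* Fix $\eta$. Put $\epsilon_m=\alpha_m\sigma_m$, $c_1=2/(1-\vartheta)$, $c_2=(2c_1+3)/(1-\vartheta)$ and
$$\mathcal E(x,y,p)=\|x-p\|^2+c_1\big[\|x-p\|^2-\|y-p\|^2\big]_++c_2\|x-y\|^2.$$
Write $E_m=\mathcal E(x_m,x_{m-1},p_m)=a_m+c_1d_m+c_2b_m$, according to these three terms. Expanding the square gives
$$\|w_m-p_m\|^2\le a_m+\vartheta d_m+2b_m\le E_m.$$
Moreover, $\alpha_m^2\|g_m(w_m)\|^2\le o(\epsilon_m)(1+\|w_m-p_m\|^2)$. Hence, for large $m$, (2.3) yields
$$\|x_{m+1}-p_m\|^2\le(1-\tfrac{\epsilon_m}2)\|w_m-p_m\|^2+2\eta\epsilon_m\le(1-\tfrac{\epsilon_m}2)a_m+\vartheta d_m+2b_m+2\eta\epsilon_m.$$
By convexity of the square,
$$\|x_{m+1}-x_m\|^2\le\vartheta b_m+\frac{\alpha_m^2\|g_m(w_m)\|^2}{1-\vartheta}\le\vartheta b_m+o(\epsilon_m)(1+E_m).$$
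Since $(1+c_1)\vartheta\le c_1-1$ and $2(1+c_1)+c_2\vartheta=c_2-1$, we obtain for large $m$
$$\begin{aligned}\mathcal E(x_{m+1},x_m,p_m)&\le(1-\tfrac{\epsilon_m}2)a_m+(c_1-1)d_m+(c_2-1)b_m+2(1+c_1)\eta\epsilon_m+o(\epsilon_m)(1+E_m)\\&\le(1-\tfrac{\epsilon_m}4)E_m+\tfrac{\epsilon_m}4\ell,\end{aligned}$$
where $\ell=4(2c_1+3)\eta$.

Moving $p$ by a distance $\delta\le1$ increases $\mathcal E$ by at most $c_3\delta(1+\mathcal E)$, where $c_3$ depends only on $\vartheta$. With $\delta_m=\|p_{m+1}-p_m\|$ and $e_m=[E_m-\ell]_+$, it follows that
$$e_{m+1}\le(1+c_3\delta_m)(1-\tfrac{\epsilon_m}4)e_m+c_3(1+\ell)\delta_m.$$
As $\sum\delta_m<\infty$ and $\sum\epsilon_m=\infty$, we get $e_m\to0$. Thus $\limsup\|x_m-q\|^2\le\ell$. Now let $\eta\downarrow0$. □

We now introduce our hypothesis and the mapping that replaces $\mathcal A_i^m$.

**Definition 2.5.** A nonexpansive $T:\Xi_1\to\Xi_1$ is *balanced at* $q\in\mathrm F(T)$ if there are $z\in\mathrm F(T)$, $b,c,r>0$ and $\nu\ge1$ such that
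$$\|y-Ty\|\le b\|x-Tx\|\quad\text{whenever }\|x-q\|\le r\text{ and }\|y-z\|\le c\,d(x,\mathrm F(T))^\nu.\tag{2.4}$$

Like a Harnack inequality, (2.4) bounds a supremum over one region by an infimum over another. It prescribes no rate of growth.

**Definition 2.6.** Let $T:\Xi_1\to\Xi_1$ be nonexpansive and put $G=I-T$. Given $x\in\Xi_1$, an integer $k\ge1$ and $s>0$, set
$$\zeta_0=x,\qquad\pi_j=\frac{s}{\|G\zeta_j\|},\qquad\zeta_{j+1}=\zeta_j-\pi_jG\zeta_j\quad(0\le j<k).$$
If $G\zeta_j=0$ for some $j<k$, the procedure *stops early* and returns $\hat x=\zeta_j$. Otherwise it returns
$$\hat x=\frac1\Lambda\sum_{j<k}\pi_j\zeta_j,\qquad\text{where }\Lambda=\sum_{j<k}\pi_j.$$
When $s=k^{-3/4}$ we write $T^{[k]}x=\hat x$. In this case $ks=k^{1/4}$ and $ks^2=k^{-1/2}$.

**Lemma 2.7.** *Let $z\in\mathrm F(T)$ and $e=(\|x-z\|^2+ks^2)^{1/2}$.*

*(a) All the points $\zeta_j$, and also $\hat x$, lie within distance $e$ of $z$.*

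*(b) If there is no early stop, then $\Lambda\ge ks/(2e)$ and, for every $w\in\Xi_1$,*
$$\Lambda\langle Gw,\hat x-w\rangle\le\sum_{j<k}\pi_j\langle G\zeta_j,\zeta_j-w\rangle\le\tfrac12\big(\|x-w\|^2+ks^2\big).$$

*(c) If there is no early stop, $\rho>0$ and $\psi=\sup_{\|y-z\|\le\rho}\|Gy\|$, then*
$$\rho ks\le\tfrac12e^2+(e+\rho)\Lambda\psi.$$

*(d) If $\{x_n\}$ is bounded and $k_n\to\infty$, then every weak cluster point of $\{T^{[k_n]}x_n\}$ belongs to $\mathrm F(T)$.*

*Proof.* For every $w$,
$$\|\zeta_{j+1}-w\|^2=\|\zeta_j-w\|^2-2\pi_j\langle G\zeta_j,\zeta_j-w\rangle+s^2.$$
Summation and the monotonicity of $G$ give (a) and the displayed inequalities in (b). The bound on $\Lambda$ follows from $\|G\zeta_j\|\le2e$.

For (c), put $y_j=z+\rho\,G\zeta_j/\|G\zeta_j\|$. By monotonicity,
$$\langle G\zeta_j,\zeta_j-z\rangle-\rho\|G\zeta_j\|=\langle G\zeta_j,\zeta_j-y_j\rangle\ge\langle Gy_j,\zeta_j-y_j\rangle\ge-(e+\rho)\psi.$$
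Multiply by $\pi_j$, sum over $j$, and use (b) with $w=z$.

For (d), part (b) gives $\limsup_n\langle Gw,T^{[k_n]}x_n-w\rangle\le0$ for every $w$. Terms with an early stop are nonpositive by monotonicity. Minty's lemma completes the proof. □

Part (c) says that the flatter $G$ is near $z$, the larger the total weight $\Lambda$ becomes. This is why the flatness cancels in the next estimate.

**Lemma 2.8.** *Let $T$ be balanced at $q$, with $r\le1$ in (2.4). There is a constant $\kappa$ such that*
$$d\big(q+\theta(T^{[k]}x-q),\,\mathrm F(T)\big)\le\kappa R^3k^{-1/(8\nu)}$$
*whenever $k\ge1$, $R\ge1$, $\|x-q\|\le R$ and $0<\theta\le r/(2R)$.*

*Proof.* Let $z,b,c$ be as in (2.4), where we may assume $b\ge1$. Put
$$\hat x=T^{[k]}x,\quad x'=q+\theta(\hat x-q),\quad R_1=R+\|q-z\|+2,\quad\rho=k^{-1/8},\quad E=R_1^3k^{-1/8}.$$
It suffices to prove
$$d(x',\mathrm F(T))\le2bE+(\rho/c)^{1/\nu}.\tag{2.5}$$
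Lemma 2.7(a), applied at $q$, gives $\|x'-q\|\le r\le1$. Thus (2.5) is clear if $E\ge1$. It is also clear after an early stop, since then $x'\in\mathrm F(T)$.

In the remaining case, with $e$ and $\psi$ as in Lemma 2.7, we have $\rho ks=k^{1/8}>R_1^2$ and $e+\rho\le R_1$. Lemma 2.7(c) gives
$$\Lambda\psi\ge\frac{k^{1/8}}{2R_1}.$$
In particular $\psi>0$. For $\|w-q\|\le1$, Lemma 2.7(b) and $\langle Gw,q-w\rangle\le0$ yield
$$\langle Gw,x'-w\rangle\le\theta\langle Gw,\hat x-w\rangle\le\frac{R_1^2}{2\Lambda}\le E\psi.$$
By Lemma 2.3 there is $w$ with
$$\|w-q\|\le r,\qquad\|Gw\|\le\frac{\psi}{2b},\qquad\|x'-w\|\le2bE.$$
If $\rho\le c\,d(w,\mathrm F(T))^\nu$, then (2.4) gives $\psi\le b\|Gw\|\le\psi/2$, which is impossible. Hence $d(w,\mathrm F(T))<(\rho/c)^{1/\nu}$, and (2.5) follows. □

## 3. Main result

We fix the parameters
$$\alpha_m=m^{-1/2},\qquad\tau_m=m^{-1/3},\qquad\beta_m=\frac1{\log(m+2)}\qquad(m\ge1).\tag{3.1}$$

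**Theorem 3.1.** *Let $\mathcal A_i:\mathcal C\to\Xi_1$ be $l_i$-strictly pseudocontractive for $1\le i\le N$. Let $\mathcal S:\Xi_1\to\Xi_1$ be Lipschitz with $I-\mathcal S$ monotone. For $j=1,2$, let $M_j$ be maximal monotone and let $h_j:\Xi_j\to\Xi_j$ be monotone and $L$-Lipschitz. Let $\mathcal B$ be bounded and linear, and assume $\mathcal J\ne\emptyset$.*

*Define $T_i$ and $\mathcal R$ by (2.1) and (2.2). Fix $u\in\Xi_1$ and put $q=P_{\mathcal J}u$ and $v=\mathcal Sq-q$. Given $x_0,x_1\in\Xi_1$, numbers $0\le\vartheta_m\le\vartheta<1$ and positive integers $k_m$, let*
$$\begin{cases}w_m=x_m+\vartheta_m(x_m-x_{m-1}),\\[2pt] y_m=(1-\alpha_m)w_m+\alpha_m\Big(\tau_m\big(\beta_mu+(1-\beta_m)\mathcal Sw_m\big)+\dfrac{1-\tau_m}{N+1}\displaystyle\sum_{i=0}^NT_i^{[k_m]}w_m\Big),\\[2pt] x_{m+1}=y_m-\alpha_m\tau_m\mathcal Rw_m.\end{cases}\tag{3.2}$$
*There are integers $k_m^*\ge m$, independent of $x_0,x_1$ and $\{\vartheta_m\}$, such that $x_m\to q$ strongly whenever $k_m\ge k_m^*$ for all $m$. One may take $k_m^*=m$ in each of the following cases.*

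*(i) $T_0$ is balanced at $q$.*

*(ii) For some nonempty $\mathcal N\subset\{0,\dots,N\}$, each $T_i$ with $i\in\mathcal N$ is balanced at $q$, and there are $\kappa_0,\gamma>0$ such that*
$$\langle v,x-q\rangle\le\kappa_0\max_{i\in\mathcal N}d(x,\mathrm F(T_i))^\gamma\quad\text{for all $x$ near $q$}.\tag{3.3}$$

*(iii) The function*
$$\Gamma(\varepsilon)=\sup_{x\in\Xi_1}\big\{\varepsilon\langle v,x-q\rangle-\langle x-T_0x,x-q\rangle\big\}$$
*satisfies $\Gamma(\varepsilon)=o\big(\varepsilon/\log(1/\varepsilon)\big)$ as $\varepsilon\downarrow0$.*

The iteration uses none of the constants in (i)–(iii), and one need not know which case holds.

*Proof.* Put $V=I-\mathcal S$. The set $\Omega$ is closed and convex by maximal monotonicity, and $\Phi$ is closed and convex by Minty's lemma. Hence $q$ is well defined. Since $q\in\Phi$,
$$\langle v,p-q\rangle\le0\qquad\forall p\in K.\tag{3.4}$$
Define $R_m=\beta_m^{-2}$ and
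$$\begin{gathered}D_m(x)=\frac1{N+1}\sum_{i=0}^N\|x-T_i^{[k_m]}x\|^2,\\ X_m=\Big\{x:\ \|x-q\|\le R_m,\ \max_{0\le i\le N}\|x-T_i^{[k_m]}x\|\le\tau_m^{1/3}\Big\},\qquad\omega_m=\sup_{x\in X_m}\langle v,x-q\rangle.\end{gathered}$$
As $q\in X_m$, we have $\omega_m\ge0$. All $o(\cdot)$ and $O(\cdot)$ terms below are independent of $x$.

**Step 1. We show that $\omega_m=o(\beta_m)$.**

First consider arbitrary data. For fixed $m$, Lemma 2.7(a),(d) and (3.4) give
$$\limsup_{k\to\infty}\ \sup_{\|x-q\|\le R_m}\langle v,T_0^{[k]}x-q\rangle\le0.$$
Choose $k_m^*\ge m$ so that this supremum is at most $\beta_m^2$ for all $k\ge k_m^*$. Then $k_m\ge k_m^*$ implies $\omega_m\le\beta_m^2+\|v\|\tau_m^{1/3}=o(\beta_m)$.

Now assume only $k_m\ge m$. By (3.4), $\langle v,x-q\rangle\le\|v\|\,d(x,K)$. Thus (i) is the case $\mathcal N=\{0\}$ of (ii).

Assume (ii). Choose $r\le1$ small enough for (3.3) and for all the inequalities (2.4) with $i\in\mathcal N$. For $x\in X_m$ put $\theta=r/(2R_m)$ and $x'=q+\theta(x-q)$. Lemma 2.8 provides $\kappa,\delta>0$ such that
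$$d(x',\mathrm F(T_i))\le\tau_m^{1/3}+\kappa R_m^3m^{-\delta}\qquad(i\in\mathcal N).$$
Applying (3.3) to $x'$, we get
$$\omega_m\le\frac{2\kappa_0R_m}{r}\big(m^{-1/9}+\kappa R_m^3m^{-\delta}\big)^\gamma.$$
This is $o(\beta_m)$ because $R_m=\log^2(m+2)$.

Assume (iii). Let $x\in X_m$ and $\hat x=T_0^{[k_m]}x$. After an early stop, $\langle v,\hat x-q\rangle\le0$. Otherwise, average the inequalities
$$\varepsilon\langle v,\zeta_j-q\rangle\le\Gamma(\varepsilon)+\langle\zeta_j-T_0\zeta_j,\zeta_j-q\rangle$$
with weights $\pi_j/\Lambda$. Lemma 2.7(b), with $z=w=q$ and $e\le2R_m$, gives
$$\langle v,\hat x-q\rangle\le\frac{\Gamma(\varepsilon)}\varepsilon+\frac{8R_m^3}{\varepsilon m^{1/4}}.$$
For $\varepsilon=m^{-1/8}$ the right side is $o(\beta_m)$. Since $\|x-\hat x\|\le\tau_m^{1/3}$, Step 1 is proved.

**Step 2. For large $m$ and all $x$,**
$$\tau_m[\langle v,x-q\rangle]_+\le\tfrac18D_m(x)+o(\tau_m\beta_m)\big(1+\|x-q\|^2\big).\tag{3.5}$$

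For $x\in X_m$ this follows from Step 1. If $\|x-q\|>R_m$, the left side is at most $\tau_m\beta_m^2\|v\|\|x-q\|^2$. For all other $x$ we have $D_m(x)\ge\tau_m^{2/3}/(N+1)$, while the left side is at most $\tau_m\|v\|R_m=o(\tau_m^{2/3})$.

**Step 3. We express the choice $q=P_{\mathcal J}u$ by an inequality valid on all of $\Xi_1$.**

Fix $\eta>0$ and put $f(x)=\frac14\|x-q\|^2-\langle u-q,x-q\rangle$. We claim that there are $\mu\ge0$ and $\bar y\in K$ such that, for large $m$ and all $x$,
$$f(x)+\mu\langle Vx,x-\bar y\rangle+\beta_m^{-1/2}\big(D_m(x)+Q(x)\big)\ge-\eta.\tag{3.6}$$

Let $Z=K\cap\Omega$ and $\ell_y(x)=\langle Vy,x-y\rangle$. By Minty's lemma,
$$\mathcal J=\{x\in Z:\ \ell_y(x)\le0\ \ \forall y\in K\}.$$
The set $\{x\in Z:f(x)\le-\eta/2\}$ is weakly compact. It misses $\mathcal J$, because $f\ge0$ on $\mathcal J$. Hence there are $y^1,\dots,y^n\in K$ and $\delta'>0$ such that none of its points satisfies $\ell_{y^j}\le\delta'$ for all $j$.

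The convex problem of minimizing $f$ on $Z$ under these $n$ constraints therefore has value at least $-\eta/2$. The point $q$ satisfies the constraints strictly. By the Lagrange multiplier theorem under Slater's condition [17, Section 8.3], this value equals $\inf_Z\big(f+\sum_j\mu_j(\ell_{y^j}-\delta')\big)$ for some $\mu_j\ge0$. In particular,
$$\Psi:=f+\sum_j\mu_j\ell_{y^j}\ge-\eta/2\quad\text{on }Z.$$
The function $\Psi$ is convex, continuous, coercive and bounded below.

Suppose that $\Psi+\beta_m^{-1/2}(D_m+Q)<-\eta$ at some point $z_m$ for infinitely many $m$. These points are bounded, and $D_m(z_m)+Q(z_m)\to0$ along them. By Lemma 2.2 and by Lemma 2.7(d) for $T_0$, they have a weak cluster point in $Z$. At this point $\Psi\le-\eta$, a contradiction.

Finally, put $\mu=\sum_j\mu_j$ and $\bar y=\mu^{-1}\sum_j\mu_jy^j$, with $\bar y=q$ if $\mu=0$. Monotonicity gives $\sum_j\mu_j\ell_{y^j}(x)\le\mu\langle Vx,x-\bar y\rangle$, and (3.6) follows.

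**Step 4. We apply Lemma 2.4.**

The scheme (3.2) reads $x_{m+1}=w_m-\alpha_mg_m(w_m)$, where
$$g_m(x)=\frac{1-\tau_m}{N+1}\sum_{i=0}^N\big(x-T_i^{[k_m]}x\big)+\tau_m\big((1-\beta_m)Vx+\mathcal Rx+\beta_m(x-u)\big).$$
By Lemma 2.7(a) and the Lipschitz continuity of $V$ and $\mathcal R$, these mappings have linear growth uniformly in $m$.

Put $t_m=\mu\beta_m/(1-\beta_m)$ and $p_m=q+t_m(\bar y-q)$. Since $t_m\downarrow0$, we have $p_m\to q$ and $\sum\|p_{m+1}-p_m\|<\infty$. Let $m$ be so large that $t_m\le1$ and $\tau_m\le\frac12$. Then $p_m\in K$, and Lemma 2.7(a) gives
$$2\langle x-T_i^{[k_m]}x,x-p_m\rangle\ge\|x-T_i^{[k_m]}x\|^2-m^{-1/2}.$$
Thus the first term of $g_m$ contributes at least $\frac14D_m(x)-o(\tau_m\beta_m)$ to $\langle g_m(x),x-p_m\rangle$.

For the other terms, write $x-p_m=(1-t_m)(x-q)+t_m(x-\bar y)$. Using $\langle Vx,x-q\rangle\ge-\langle v,x-q\rangle$ and Lemma 2.2, we get
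$$\begin{aligned}(1-\beta_m)\langle Vx,x-p_m\rangle&\ge-[\langle v,x-q\rangle]_++\mu\beta_m\langle Vx,x-\bar y\rangle,\\ \langle\mathcal Rx,x-p_m\rangle&\ge\tfrac12Q(x)-O(\beta_m)\sqrt{Q(x)}\ge\tfrac14Q(x)-O(\beta_m^2),\\ \langle x-u,x-p_m\rangle&\ge\tfrac34\|x-q\|^2+f(x)-O(\beta_m)\big(1+\|x-q\|^2\big).\end{aligned}$$
Combining these estimates with (3.5) and (3.6) gives
$$\begin{aligned}\langle g_m(x),x-p_m\rangle\ge{}&\big(\tfrac18-\tau_m\beta_m^{1/2}\big)D_m(x)+\tau_m\big(\tfrac14-\beta_m^{1/2}\big)Q(x)\\&+\tau_m\beta_m\Big(\tfrac34\|x-q\|^2-\eta-o(1)\big(1+\|x-q\|^2\big)\Big).\end{aligned}$$
For large $m$ the right side is at least $\tau_m\beta_m\big(\frac12\|x-p_m\|^2-2\eta\big)$. This is (2.3), with $\sigma_m=\tau_m\beta_m$ and $4\eta$ in place of $\eta$. The parameters (3.1) satisfy the remaining hypotheses of Lemma 2.4. Therefore $x_m\to q$. □

## 4. Consequences

We first give criteria in terms of the original non-self mappings.

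**Proposition 4.1.** *Let $\mathcal A:\mathcal C\to\Xi_1$ be $l$-strictly pseudocontractive, let $\xi\in[l,1)$, and put $T=(\xi I+(1-\xi)\mathcal A)P_{\mathcal C}$. Let $q\in\mathrm F(\mathcal A)$ and $d(x)=d(x,\mathrm F(\mathcal A))$. Each of the following implies that $T$ is balanced at $q$.*

*(a) $\mathrm F(\mathcal A)$ meets the interior of $\mathcal C$, and for some nondecreasing $\phi:[0,\infty)\to[0,\infty)$, some $a,c\in(0,1]$ and some $\nu\ge1$,*
$$a\,\phi\big(c\,d(x)^\nu\big)\le\|x-\mathcal Ax\|\le\phi(d(x))\quad\text{for all $x\in\mathcal C$ near $q$}.\tag{4.1}$$

*(b) For some $\kappa>0$ and $\nu\ge1$, we have $d(x)^\nu\le\kappa\|x-\mathcal Ax\|$ for all $x\in\mathcal C$ near $q$.*

*(c) $\mathrm F(\mathcal A)$ has nonempty interior.*

*Proof.* Put $\bar x=P_{\mathcal C}x$ and $e=x-\bar x$, so that
$$x-Tx=e+(1-\xi)(\bar x-\mathcal A\bar x).\tag{4.2}$$
Recall that $\|y-Ty\|\le2\|y-z\|$ for every fixed point $z$.

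(a) Let (4.1) hold on $\mathcal C\cap O$, where $O$ is an open neighbourhood of $q$. On the segment from $q$ to a fixed point interior to $\mathcal C$, choose $z$ such that a closed ball $B(z,r_0)$ lies in $\mathcal C\cap O$. Take $r\le\min\{1,r_0\}$ with $B(q,r)\subset O$, and let $\|x-q\|\le r$. Since $e$ is normal to $\mathcal C$ at $\bar x$ and $I-\mathcal A$ is monotone,
$$r_0\|e\|\le\langle e,\bar x-z\rangle\le\langle x-Tx,\bar x-z\rangle.$$
By this and (4.2), both $\|e\|$ and $\|\bar x-\mathcal A\bar x\|$ are $O(\|x-Tx\|)$.

Let $\|y-z\|\le c(d(x)/2)^\nu$. Then $y\in\mathcal C\cap O$. If $\|e\|\ge d(x)/2$, then $\|y-Ty\|\le d(x)\le2\|e\|$. Otherwise $d(\bar x)\ge d(x)/2$, and
$$\|y-Ty\|\le\phi\big(c\,d(\bar x)^\nu\big)\le a^{-1}\|\bar x-\mathcal A\bar x\|.$$
In both cases (2.4) follows.

(b) We have
$$\|e\|^2\le\|x-q\|^2-\|Tx-q\|^2\le2\|x-q\|\,\|x-Tx\|.$$
By (4.2), both $\|e\|$ and $\|\bar x-\mathcal A\bar x\|$ are $O(\|x-Tx\|^{1/2})$ near $q$. Hence $d(x)^{2\nu}=O(\|x-Tx\|)$, and (2.4) holds with $z=q$ and exponent $2\nu$.

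(c) Take $z$ and $c$ with $B(z,c)\subset\mathrm F(\mathcal A)$, and take $r=\nu=1$. The left side of (2.4) is then zero. □

**Corollary 4.2.** *In the setting of Theorem 3.1, suppose that each $\mathcal A_i$ satisfies one of (a), (b), (c) of Proposition 4.1 at $q=P_{\mathcal J}u$. The condition and the function $\phi$ may depend on $i$. Suppose also that one of the following holds:*

1. *$N=1$;*
2. *$\mathcal Sq-q=v_1+\dots+v_N$, where $v_i$ is normal to $\mathrm F(\mathcal A_i)$ at $q$;*
3. *$\Xi_1=\mathbb R^n$ and the sets $\mathrm F(\mathcal A_i)$ are semialgebraic.*

*Then (3.2) with $k_m=m$ converges strongly to $q$.*

*Proof.* We verify (3.3) for $\mathcal N=\{1,\dots,N\}$. In case 2, add the inequalities $\langle v_i,x-q\rangle\le\|v_i\|\,d(x,\mathrm F(\mathcal A_i))$. Case 1 is contained in case 2 by (3.4). In case 3, the Łojasiewicz inequality [5, Corollary 2.6.7] gives $d(x,K)\le\kappa\max_id(x,\mathrm F(\mathcal A_i))^\gamma$ on $B(q,1)$ for some $\kappa,\gamma>0$. Combine this with (3.4). □

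**Remark 4.3.** For the inner operator $I-T_0$, the condition in [6, Section 1.3] requires in particular that $\sum_n\Gamma(\varepsilon_n)<\infty$, where $\varepsilon_n=a/(n+b)^\delta$ and $0<\delta\le1$. This implies (iii). Indeed, $\Gamma(\varepsilon)/\varepsilon$ is nonnegative and nondecreasing, so
$$\frac{\Gamma(\varepsilon_n)}{\varepsilon_n}\sum_{j=j_0}^n\varepsilon_j\le\sum_{j\ge j_0}\Gamma(\varepsilon_j)\qquad(n\ge j_0).$$
Hence $\Gamma(\varepsilon_n)/\varepsilon_n=o(1/\log n)$, and monotonicity gives (iii). In our setting, that condition therefore yields strong convergence of the iterates of (3.2) with $k_m=m$.

For the fixed point problem alone, the same estimates give a linear rate that is independent of $\phi$. Restarts play a similar role for convex functions with power growth [22].

**Proposition 4.4.** *Let $T:\Xi_1\to\Xi_1$ be nonexpansive with a fixed point, and put $d(x)=d(x,\mathrm F(T))$. Suppose that*
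$$b^{-1}\phi(d(x))\le\|x-Tx\|\le\phi(d(x))\qquad\forall x\in\Xi_1,$$
*where $b\ge1$ and $\phi$ is nondecreasing. Let $k\ge(512b)^2$, $\delta_0>0$ and $d(x_0)\le\delta_0$. Obtain $x_{n+1}$ from $x_n$ by Definition 2.6 with $s=2^{-n}\delta_0/\sqrt k$. Then $\|x_n-p\|\le5\cdot2^{-n}\delta_0$ for some $p\in\mathrm F(T)$ and all $n$.*

*Proof.* Let $d(x)\le\delta$, $s=\delta/\sqrt k$ and $z=P_{\mathrm F(T)}x$. Lemma 2.7(a) gives $\|\hat x-z\|\le\sqrt2\,\delta$, and so $\|\hat x-x\|\le(1+\sqrt2)\delta$. By induction and summation, it suffices to prove $d(\hat x)\le\delta/2$. We may assume that there is no early stop.

With $\rho=\delta/4$, Lemma 2.7(c) gives $\Lambda\psi\ge\delta\sqrt k/16$. For $\|w-z\|\le\sqrt2\,\delta$, Lemma 2.7(b) then gives
$$\langle Gw,\hat x-w\rangle\le\frac{4\delta^2}\Lambda\le\frac{64\,\delta\psi}{\sqrt k}\le\frac\psi{2b}\cdot\frac\delta4.$$
By Lemma 2.3, some $w$ satisfies $\|Gw\|\le\psi/(2b)$ and $\|\hat x-w\|\le\delta/4$. If $d(w)\ge\rho$, then $0<\psi\le\phi(\rho)\le b\|Gw\|\le\psi/2$, which is impossible. Hence $d(\hat x)\le\delta/2$. □

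## 5. Example

We show that Corollary 4.2 cannot be obtained by a better choice of fixed parameter sequences in (1.3).

Let $\Xi_1=\mathcal C=\mathbb R^2$, $N=1$, $\xi_1=0$, $M_j=h_j=0$ and $\mathcal Sx=x-(0,1)$. Then $\mathcal J$ consists of the lowest points of $\mathrm F(\mathcal A)$. Put $\Delta_\infty=[-1,1]\times\{0\}$ and, for $j\geq1$, $\rho_j=6^{-j}$ and
$$\Delta_j=\big\{(s,t):\ |s|\le1+\rho_j,\ \ -\rho_j\big(3+(-1)^js\big)\le t\le\rho_j\big\}.$$
If $\mathbb B$ is the closed unit disc, then
$$\Delta_\infty+\rho_j\mathbb B\subset\Delta_j\subset\Delta_\infty+6\rho_j\mathbb B.$$
So these trapezoids decrease to $\Delta_\infty$. The unique lowest point of $\Delta_j$ has first coordinate $(-1)^j(1+\rho_j)$.

For numbers $0<\epsilon_j\le2^{-j}$ and $1\le n\le\infty$, define the nonexpansive mapping
$$\mathcal A^{(n)}=I-\sum_{j=1}^n\epsilon_j(I-P_{\Delta_j}).$$
For $p\in\Delta_n$,
$$\langle x-\mathcal A^{(n)}x,x-p\rangle\ge\sum_{j=1}^n\epsilon_j\,d(x,\Delta_j)^2.\tag{5.1}$$
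Hence $\mathrm F(\mathcal A^{(n)})=\Delta_n$. For finite $n$, (5.1) gives the linear error bound $\|x-\mathcal A^{(n)}x\|\ge\epsilon_nd(x,\Delta_n)$.

For $n=\infty$, put $d=d(x,\Delta_\infty)$ and $\phi(t)=\sum_j\epsilon_j[t-\rho_j]_+$. We have $d(x,\Delta_j)\le[d-\rho_j]_+$ for all $j$, and $d(x,\Delta_j)\ge d/2$ when $\rho_j<d/12$. Taking $p=P_{\Delta_\infty}x$ in (5.1), we obtain
$$\phi(d/12)\le\|x-\mathcal A^{(\infty)}x\|\le\phi(d).$$
By Corollary 4.2, the scheme (3.2) with $k_m=m$ converges to $P_{\mathcal J}u$ for **every** mapping $\mathcal A^{(n)}$, $1\le n\le\infty$.

The set $\mathrm F(\mathcal A^{(\infty)})$ has empty interior, and $\phi$ is as flat as we wish if $\epsilon_j$ decreases quickly. If $\phi(t)\le\frac12e^{-1/t}$ for small $t$, no Hölder error bound holds. Condition (iii) also fails: the point $x=q-(0,t)$ with $t=1/\log(1/\varepsilon)$ gives $\Gamma(\varepsilon)\ge\varepsilon/(2\log(1/\varepsilon))$.

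**Proposition 5.1.** *Suppose a method assigns a sequence $\{x_m(\mathcal A)\}$ to every nonexpansive $\mathcal A:\mathbb R^2\to\mathbb R^2$, and each $x_m$ is continuous in $\mathcal A$ for uniform convergence on bounded sets. Then the method fails to converge to a solution for at least one of the mappings above.*

*Proof.* Assume that it succeeds whenever $n$ is finite. We choose the $\epsilon_j$ inductively. Given $\epsilon_1,\dots,\epsilon_n$, take $m_n>m_{n-1}$ such that the first coordinate of $(-1)^nx_{m_n}(\mathcal A^{(n)})$ exceeds $\frac12$. Since
$$\|\mathcal A^{(\infty)}x-\mathcal A^{(n)}x\|\le\|x\|\sum_{j>n}\epsilon_j,$$
there is $\delta_n\in(0,1]$ such that this remains true for $\mathcal A^{(\infty)}$ whenever $\sum_{j>n}\epsilon_j\le\delta_n$. Put $\epsilon_{n+1}=2^{-n-1}\min_{j\le n}\delta_j$. The first coordinate of $x_m(\mathcal A^{(\infty)})$ is then infinitely often above $\frac12$ and infinitely often below $-\frac12$. □

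Proposition 5.1 applies to (1.3), and to regularized forward-backward or extragradient schemes and their averages, whenever the parameters and the numbers of inner steps are fixed in advance. It does not apply to (3.2), because normalizing the residual is discontinuous.

## 6. Conclusion

The scheme (3.2) converges strongly to the nearest common solution of the SMVIP and the HFPP, with no assumption on the iterates and with any inertia in $[0,\vartheta]$, $\vartheta<1$. For arbitrary consistent data, the required numbers of inner steps depend on the problem and are not explicit. Under the comparison inequality (2.4) for $T_0$, or either alternative in Theorem 3.1, the choice $k_m=m$ works. This includes the two-sided growth of unknown, arbitrarily flat order described in Corollary 4.2. The analysis assumes exact evaluations of the mappings, and we claim no rate for the outer sequence.
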